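# On the Optimal Sample Cost of Efficient Agnostic Learning of Linear Combinations of Basis Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Bartlett and Williamson proved that an efficient agnostic learner for a class of basis functions yields one for linear combinations with total weight at most $K$, under the quadratic loss. Nothing is assumed about the hypotheses of the given learner beyond boundedness. At this level of generality, their reduction and its successors multiply the sample size by at least $K^2/\epsilon$, even for noiseless data. We give a polynomial-time reduction which multiplies it by only $K\sqrt{opt+\epsilon}/\epsilon$, up to logarithmic factors, where $opt$ is the loss of the best linear combination. For small $opt$ this is the square root of the earlier factor. We prove that the new factor is optimal up to logarithms at every noise level.

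## 1 Introduction

We ask how many more examples are needed to learn linear combinations of basis functions than to learn the basis functions themselves, when both tasks must be done in polynomial time. The setting is agnostic learning with the quadratic loss. The examples come from an arbitrary distribution, and the learner must come within $\epsilon$ of the smallest expected loss in the class.

Let $\mathcal G$ be a class of basis functions, and let $\mathcal N_K^{\mathcal G}$ consist of the linear combinations with total weight at most $K$. Scale the basis functions and the labels to lie in $[-1,1]$. The main theorem of Lee, Bartlett and Williamson [14, Theorem 5] states that $\mathcal N_K^{\mathcal G}$ is efficiently agnostically learnable exactly when $\mathcal G$ is. Its proof calls the learner for $\mathcal G$ with constant accuracy and with labels in a large range $[-T,T]$. Write $m(T)$ for the sample size of one such call. The proof follows the greedy scheme of Jones [11] and Barron [2] and draws a new sample at each step. The *overhead*, meaning the total sample size divided by $m(T)$, is therefore governed by the number of steps. This can be brought down to order $K^2/\epsilon$ [15]. Orthonormal basis functions show that fewer steps do not suffice in general, even without noise.

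Samples can be reused if the hypotheses come from a class of small dimension $d$. This is the approach of [14, Section 4] and of recent work on agnostic boosting [10, 6]. Uniform convergence then gives sample sizes of roughly $dK^2(opt+\epsilon)/\epsilon^2$ [18]. Theorem 5 of [14] makes no such assumption, however, and describing each hypothesis by its training set amounts to taking $d\approx m(T)$, which saves nothing. To our knowledge, $K^2/\epsilon$ is the best published overhead for an arbitrary learner. Feldman's agnostic booster [9] likewise pays for one sample per round. Blanc, Hayderi, Koch and Tan [3, Remark 2.1] ask whether efficient boosters must do so in realizable classification, a setting we do not treat.

In Section 3, we give a polynomial-time reduction whose overhead is

$$
O\!\left(\frac{K\sqrt v}{\epsilon}\,\log^2\frac 2v\right),\qquad v=\min\{1,\,opt+\epsilon\}.
$$

It uses the range $T=O(K\sqrt v\,\epsilon^{-1}\log(2/v))$, and it also draws a number of examples that does not depend on $m(T)$. The table compares the bounds, omitting logarithms and an arbitrarily small loss in the exponents of [14]. Its last two columns give total sample sizes in the typical case $m(T)=DT^2$.

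| Reduction | Overhead | Any $opt$ | $opt\le\epsilon$ |
|---|---|---|---|
| [14, Theorem 5] | $K^2/\epsilon$ | $DK^6/\epsilon^3$ | $DK^6/\epsilon^3$ |
| Greedy, if granted our value of $T$ | $K^2/\epsilon$ | $DK^4/\epsilon^3$ | $DK^4/\epsilon^2$ |
| Theorem 8 | $K\sqrt v/\epsilon$ | $DK^3/\epsilon^3$ | $DK^3/\epsilon^{3/2}$ |

Three of our ingredients come from earlier work. A learner can be used to certify that random labels are uncorrelated with its class [7, 13]. Labels can be predicted in sequence by filling in future labels at random and following a potential function [5, 4, 17]; Kakade and Kalai [12] gave a related conversion for proper learners. Leave-one-out guarantees can be turned into high-probability guarantees by a pair of martingales [1, 8].

These ingredients alone do not adapt to the noise level, because the random labels must be as large as the largest possible residual. The new idea is to use much smaller random labels, with a heavy tail, and to abstain wherever the potential is too far from linear. Each abstention lowers the potential. The decrease pays for handing the point to a further stage with larger random labels.

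In Section 4, we show that the overhead cannot be improved by more than logarithmic factors, even with unlimited computation. A second lower bound covers reductions that call the learner at arbitrary accuracies. Section 5 treats learners for the discrete loss, and Section 6 discusses what remains open.

## 2 Definitions and Learning Model

### 2.1 Agnostic Learning Model

Examples $(x,y)$ are drawn independently from an unknown distribution $P$ on $X\times\mathbb R$ with bounded labels. The quadratic loss of $h$ is $Q_h(x,y)=(h(x)-y)^2$. For a class $F$, let $opt(F)=\inf_{f\in F}\mathbf E[Q_f]$.

**Definition 1** *A class $F$ is* efficiently agnostically learnable *if some algorithm, for every $P$ and all $\epsilon,\delta>0$, returns with probability at least $1-\delta$ a hypothesis $h$ with $\mathbf E[Q_h]\le opt(F)+\epsilon$. Its running time and the time to evaluate $h$ must be polynomial in $1/\epsilon$, $1/\delta$, the bounds on the labels and the functions, and any complexity parameters of $F$.*

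The hypothesis obeys the given bound on the functions in $F$, but need not belong to $F$. As in [14], we use the uniform cost model. Algorithms may be randomized, and all functions are assumed measurable.

### 2.2 Basis Functions and Linear Combinations

**Definition 2** *For a class $\mathcal G$ of functions from $X$ to $[-1,1]$, let $\mathcal N_K^{\mathcal G}$ be the set of finite sums $\sum_i w_ig_i$ with $g_i\in\mathcal G$ and $\sum_i|w_i|\le K$.*

When learning $\mathcal N_K^{\mathcal G}$ we take $|y|\le1$ and $K\ge1$. General bounds $|g|\le b$ and $|y|\le Y$ reduce to this case on replacing $K$ by $\max\{1,Kb/Y\}$ and $\epsilon$ by $\epsilon/Y^2$. We write $opt$ for $opt(\mathcal N_K^{\mathcal G})$. Since the zero function is in the class, $opt\le1$.

**Definition 3** *A* base learner *for $\mathcal G$ with range $T$ and sample size $m$ takes $m$ examples and returns a function $h:X\to[-1,1]$. For every distribution on $X\times[-T,T]$, it achieves $\mathbf E[Q_h]\le opt(\mathcal G)+1$ with probability at least $1/2$.*

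If $\mathcal G$ is efficiently agnostically learnable, it has base learners whose sample size $m(T)$, running time and evaluation time are polynomial in $T$ and the complexity parameters.

## 3 Equivalence in Efficient Learning

Fix $0<\epsilon\le v\le1$ and $0<\delta<1$. The parameter $v$ plays the role of an upper bound on $opt$. Set

$$
L=3+\left\lceil\tfrac12\log_2(1/v)\right\rceil,\qquad T=\frac{12000\,KL\sqrt v}{\epsilon},\qquad \kappa=\frac{\epsilon}{120v}. \tag{1}
$$

The algorithm has $L$ stages, numbered $k=0,\dots,L-1$. Stage $k$ has a scale $a_k=2^{k+3-L}$ and an abstention price $\lambda_k=\kappa a_k^2$. Note that

$$
\frac{\sqrt v}2<a_0\le\sqrt v,\qquad a_{L-1}=4,\qquad \kappa\le\frac1{120},\qquad \frac{3K}{T}\le\frac{\kappa a_0}{16L}. \tag{2}
$$

Let $A$ be a base learner with range $T$ and sample size $m$, and put $n=\lceil mT+4T^2\rceil$.

### 3.1 A Computable Bound on Correlations

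Fix $x_1,\dots,x_n\in X$, not necessarily distinct. For $s\in[-4,4]^n$, write $\langle h,s\rangle=\sum_i h(x_i)s_i$ and

$$
Z(s)=a_0n+\|s\|_2^2/a_0\ \ge\ 2\sqrt n\,\|s\|_2\ \ge\ 2\|s\|_1 .
$$

Let $P_s$ be the following distribution. With probability $|s_i|/Z(s)$, it selects index $i$ and returns $(x_i,\,T\operatorname{sign}s_i)$. With the remaining probability it returns $(x_1,0)$. Run $A$ on $P_s$ and on $P_{-s}$, obtaining $h^+$ and $h^-$, and define

$$
R(s)=K\left(\frac{Z(s)}T+2|\langle h^+,s\rangle|+2|\langle h^-,s\rangle|\right),\qquad \Phi(s)=\mathbf E[R(s)].
$$

Sampling $R(s)$ requires no examples from $P$. Also $0\le R(s)\le3KZ(s)\le R_{\max}$, where $R_{\max}=51Kn/a_0$.

**Lemma 4** *(i) For every $s$ and every $f\in\mathcal N_K^{\mathcal G}$, we have $\langle f,s\rangle\le\Phi(s)$.*

*(ii) If the magnitudes $|s_i|$ are fixed and the signs are independent and uniform, then $\mathbf E[\Phi(s)]\le3KZ(s)/T$.*

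**Proof.** Write $Z=Z(s)$. Under $P_s$,

$$
\mathbf E[Q_h]=\mathbf E[h^2]-2T\langle h,s\rangle/Z+\mathbf E[y^2].
$$

The first term lies in $[0,1]$, both for $h^+$ and for every $g\in\mathcal G$. So whenever $A$ succeeds,

$$
\langle h^+,s\rangle\ge\sup_{g\in\mathcal G}\langle g,s\rangle-Z/T. \tag{3}
$$

Hence $Z/T+2\mathbf E|\langle h^+,s\rangle|\ge\sup_g\langle g,s\rangle$. The same argument applies to $-s$ and $h^-$. Thus $\Phi(s)\ge K\sup_g|\langle g,s\rangle|$, which gives (i).

For (ii), let $I$ be the set of indices selected for the training sample of $h^+$. It is independent of the signs, and

$$
\mathbf E\sum_{i\in I}|s_i|\le\frac{m\|s\|_2^2}{Z}\le\frac{mZ}{4n}.
$$

Given $I$ and $h^+$, the signs outside $I$ are still independent and uniform. Their contribution to $\langle h^+,s\rangle$ therefore has expected magnitude at most $\|s\|_2\le Z/(2\sqrt n)$. The same bounds hold for $h^-$, so

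$$
\mathbf E[\Phi(s)]\le KZ\left(\frac1T+\frac mn+\frac2{\sqrt n}\right)\le\frac{3KZ}T.\qquad\square
$$

The function $\Phi$ need not be convex, and changing one coordinate can change it greatly. We use only Lemma 4 and the ability to estimate $\Phi$.

### 3.2 Predicting or Abstaining

Fix a stage $k$. Its *marks* are the numbers in $S_k=\{\pm a_i:k\le i\le L-1\}$. Let $\pi_k$ be the distribution on $S_k$ with $\pi_k(s)$ proportional to $s^{-2}$. Summing a geometric series gives

$$
\frac{3a_k^2}{8s^2}\le\pi_k(s)\le\frac{a_k^2}{2s^2},\qquad \mathbf E_{\pi_k}[s]=0,\qquad \mathbf E_{\pi_k}[s^2]\le La_k^2. \tag{4}
$$

For $\psi:S_k\to\mathbb R$, let $\bar\psi$ be its lower convex envelope on $[-4,4]$. That is, $\bar\psi(b)$ is the least value of $\mathbf E[\psi(s)]$ over distributions on $S_k$ with mean $b$. The minimum is attained on at most two marks, so it is easy to compute.

**Lemma 5** *Suppose $\mathbf E_{\pi_k}[\psi]=0$. Let $\rho=-\bar\psi(0)$, and let $u$ be a subgradient of $\bar\psi$ at $0$. Then $\rho\ge0$ and*

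$$
\bar\psi(b)\le ub+6\rho\,b^2/a_k^2\qquad\text{for all }b\in[-4,4].
$$

*If $k=L-1$, then $\rho=0$.*

**Proof.** Since $\pi_k$ has mean zero, $\rho\ge0$. When $k=L-1$ it is the only distribution on $S_k$ with mean zero, so $\rho=0$.

The function $\Delta(b)=\bar\psi(b)+\rho-ub$ is convex and nonnegative, with $\Delta(0)=0$ and $\mathbf E_{\pi_k}[\Delta]\le\rho$. By (4), every mark satisfies $\Delta(s)\le\frac83\rho s^2/a_k^2$.

Given $b\ne0$, let $s$ be the mark of least magnitude that has the sign of $b$ and satisfies $|s|\ge|b|$. By convexity,

$$
\Delta(b)\le\frac bs\,\Delta(s)\le\frac{8\rho\,bs}{3a_k^2}.
$$

If $|b|>a_k$, then $|s|<2|b|$ and this is at most $\frac{16}3\rho b^2/a_k^2$. Otherwise $|s|=a_k$, and it equals $\frac83\rho|b|/a_k\le\rho+\frac{16}9\rho b^2/a_k^2$. In both cases $\Delta(b)-\rho\le6\rho b^2/a_k^2$. □

A *flagged example* is a triple $z=(x,y,e)$ with $|y|\le1$ and $e\in\{0,1\}$. The flag $e=1$ will mean that all earlier stages abstained. A *response* is a number in $[-1,1]$ or the abstention symbol $\perp$.

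The following procedure processes flagged examples $z_1,\dots,z_n$. It knows all the $x_j$ and $e_j$ in advance, and it sees $y_j$ only after giving its response $r_j$. It assigns numbers $s_1,\dots,s_n$ in turn. Let $\Phi_j(s_1,\dots,s_j)$ be the expectation of $\Phi$ when each later coordinate $i$ is drawn independently from $\pi_k$ if $e_i=1$, and is zero if $e_i=0$.

At step $j$, if $e_j=0$, set $r_j=s_j=0$. If $e_j=1$, consider the function

$$
\phi_j(s)=\Phi_j(s_1,\dots,s_{j-1},s)-\Phi_{j-1}(s_1,\dots,s_{j-1}),\qquad s\in S_k,
$$

which has mean zero under $\pi_k$, and proceed as follows.

1. For each $s\in S_k$, estimate $\Phi_j(s_1,\dots,s_{j-1},s)$ by averaging $M_0=\lceil(8L^2R_{\max}/\lambda_0)^2\rceil$ independent values of $R$, redrawing the later coordinates each time. Subtract the $\pi_k$-mean of these estimates, and call the resulting function $\psi_j$.
2. Compute $\rho$ and $u$ of Lemma 5 for $\psi_j$.
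3. If $\rho>\lambda_k$, respond $r_j=\perp$ and set $b_j=0$. Otherwise respond with the point $r_j$ of $[-1,1]$ nearest to $u$, read $y_j$, and set $b_j=2(y_j-r_j)$.
4. Draw $s_j$ from a distribution on $S_k$ with mean $b_j$ that attains $\bar\psi_j(b_j)$.

By Lemma 5, the last stage never abstains.

For the analysis, fix $f\in\mathcal N_K^{\mathcal G}$. Define a charge $U$ and an allowance $W$ by

$$
U(r,z)=\begin{cases}e\,(1-24\kappa)(r-y)^2&\text{if } r\ne\perp,\\ e\,\lambda_k&\text{if } r=\perp,\end{cases}
$$

$$
W(r,z)=e\,\mathbf 1[r\ne\perp]\,(f(x)-y)^2+\frac{e\lambda_k}{16}+\frac{\lambda_0}L .
$$

Both take values in $[0,5K^2]$.

**Lemma 6** *For every sequence $z_1,\dots,z_n$, we have $\mathbf E\sum_{j=1}^n\big(U(r_j,z_j)-W(r_j,z_j)\big)\le0$.*

**Proof.** We first show that at each step with $e_j=1$,

$$
U(r_j,z_j)-\mathbf 1[r_j\ne\perp](f(x_j)-y_j)^2\le b_jf(x_j)-\bar\psi_j(b_j). \tag{5}
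$$

If $r_j=\perp$, the left side is $\lambda_k$ and the right side is $\rho>\lambda_k$. Otherwise, convexity of the loss gives

$$
(r_j-y_j)^2-(f(x_j)-y_j)^2\le b_j(f(x_j)-r_j)\le b_j(f(x_j)-u).
$$

The second inequality holds because $u>1$ forces $b_j\le0$, and $u<-1$ forces $b_j\ge0$. Since $\rho\le\kappa a_k^2$, Lemma 5 gives

$$
-ub_j\le-\bar\psi_j(b_j)+6\kappa b_j^2=-\bar\psi_j(b_j)+24\kappa(r_j-y_j)^2 .
$$

This proves (5).

Step 1 makes at most $2L$ estimates, each with expected absolute error at most $R_{\max}/\sqrt{M_0}$. Centering at most doubles the largest error. Therefore

$$
\mathbf E\max_s|\psi_j(s)-\phi_j(s)|\le\frac{4LR_{\max}}{\sqrt{M_0}}\le\frac{\lambda_0}{2L}.
$$

By step 4, the expectation of the right side of (5) is then at most $\mathbf E[s_jf(x_j)-\phi_j(s_j)]+\lambda_0/(2L)$.

Now sum over the steps with $e_j=1$. The other steps leave $\Phi_j$ unchanged, so the sum telescopes and is at most

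$$
\mathbf E[\langle f,s\rangle-\Phi(s)]+\Phi_0+\frac{n\lambda_0}{2L},\qquad s=(s_1,\dots,s_n).
$$

The first term is nonpositive by Lemma 4(i). By Lemma 4(ii), (4) and (2),

$$
\Phi_0\le\frac{3K}T\Big(a_0n+\frac{La_k^2}{a_0}\sum_je_j\Big)\le\frac{n\lambda_0}{16L}+\frac{\lambda_k}{16}\sum_je_j .
$$

These quantities are covered by the last two terms of $W$. □

### 3.3 From Sequences to Distributions

Given a list $S$ of at least $n-1$ flagged examples and a point $x$, define a response $r(S,x;\omega)$ as follows. Choose $n-1$ distinct entries of $S$ uniformly at random, in random order. Insert $x$, with flag $1$, at a uniformly random position $j\in\{1,\dots,n\}$. Run the procedure up to step $j$ and return $r_j$. No label for $x$ is needed. The seed $\omega$ holds all the random choices, including those of $A$.

Let $q=\lceil T^2\ln(2L/\delta)\rceil$. Draw $z_1,\dots,z_{n+q-1}$ independently from any distribution on flagged examples, and draw independent seeds $\omega_t$. Define the $q$ functions

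$$
h_t(x)=r\big((z_1,\dots,z_{t-1}),x;\omega_t\big),\qquad n\le t\le n+q-1 .
$$

The next lemma is a multiplicative form of the argument in [1, 8].

**Lemma 7** *With probability at least $1-\delta/L$,*

$$
\frac1q\sum_t\mathbf E_z\Big[(1-2\kappa)U(h_t(x),z)-(1+3\kappa)W(h_t(x),z)\Big]\le\frac{\lambda_0}L,
$$

*where $z=(x,y,e)$ is a new example from the same distribution.*

**Proof.** Put $U_t=U(h_t(x_t),z_t)$ and $W_t=W(h_t(x_t),z_t)$. Let $\mathcal B_t$ be generated by the pairs $(U_{t'},W_{t'})$ with $t'>t$. We claim that

$$
\mathbf E[U_t-W_t\mid\mathcal B_t]\le0. \tag{6}
$$

Given all the examples, the joint law of those later pairs is a symmetric function of $z_1,\dots,z_t$. So conditionally on $\mathcal B_t$, the examples $z_1,\dots,z_t$ are exchangeable, and $\omega_t$ is independent of them. Condition also on the multiset of these examples. The sequence formed in computing $h_t(x_t)$ is then a uniformly random ordered selection of $n$ of them, and $z_t$ occupies an independent uniform position in it. Inserting $x_t$ with flag $1$ instead of $e_t$ makes no difference, since $U$ and $W$ ignore the response when $e_t=0$. Thus (6) follows from Lemma 6.

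Let $\eta=\kappa/(5K^2)$ and $Y_t=(1-\kappa)U_t-(1+\kappa)W_t$. We have $\eta^2(U_t-W_t)^2\le\eta\kappa(U_t+W_t)$. Since $\exp(\zeta-\zeta^2)\le1+\zeta$ for $|\zeta|\le1/2$, it follows that

$$
\exp(\eta Y_t)\le1+\eta(U_t-W_t).
$$

Applying (6) successively for $t=n,n+1,\dots$ gives $\mathbf E\exp(\eta\sum_tY_t)\le1$.

Next, let $\bar Y_t$ be the $t$-th expectation in the statement of the lemma, and let $\mathcal F_{t-1}$ be generated by the seeds and $z_1,\dots,z_{t-1}$. We have $\eta^2Y_t^2\le\eta\kappa(U_t+2W_t)$. Since $\exp(\zeta)\le1+\zeta+\zeta^2$ for $|\zeta|\le1$,

$$
\mathbf E[\exp(-\eta Y_t)\mid\mathcal F_{t-1}]\le\exp(-\eta\bar Y_t).
$$

Hence $\mathbf E\exp(\eta\sum_t(\bar Y_t-Y_t))\le1$.

Apply Markov's inequality to both exponentials. With probability at least $1-\delta/L$,

$$
\frac1q\sum_t\bar Y_t\le\frac{2\ln(2L/\delta)}{\eta q}\le\frac{10K^2}{\kappa T^2}\le\frac{\lambda_0}L,
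$$

where the last step uses (2). □

### 3.4 The Learning Algorithm

**Theorem 8** *Let $K\ge1$, $0<\epsilon\le v\le1$ and $0<\delta<1$, and let $L$ and $T$ be given by (1). Suppose $\mathcal G$ has a base learner with range $T$ and sample size $m$. Then there is an algorithm which, for every distribution on $X\times[-1,1]$, draws*

$$
O\!\left(\frac{L^2K\sqrt v}{\epsilon}\,m+\frac{L^3K^2v}{\epsilon^2}\ln\frac{2L}\delta\right)
$$

*examples and returns $h:X\to[-1,1]$ such that, with probability at least $1-\delta$,*

$$
\mathbf E[Q_h]\le\Big(1+\frac\epsilon{2v}\Big)\,opt+\frac\epsilon2 .
$$

*In particular, $\mathbf E[Q_h]\le opt+\epsilon$ whenever $opt\le v$, which always holds for $v=1$. The running time and the evaluation time of $h$ are polynomial in $K$, $1/\epsilon$, $\ln(1/\delta)$, $m$, and the running and evaluation times of the base learner.*

**Proof.** Let $w_0\equiv1$. At stage $k$, draw $n+q-1$ new examples from $P$, and give each of them flag $1$ independently with probability $w_k(x)$. Section 3.3 produces $q$ functions $h_{k,t}$. Set

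$$
w_{k+1}(x)=w_k(x)\cdot\frac{|\{t:h_{k,t}(x)=\perp\}|}{q}.
$$

The last stage never abstains, so $w_L\equiv0$. The weights

$$
\beta_{k,t}(x)=\frac{w_k(x)}q\,\mathbf 1[h_{k,t}(x)\ne\perp]
$$

therefore sum to $\sum_k(w_k(x)-w_{k+1}(x))=1$. The hypothesis is

$$
h(x)=\sum_{k,t}\beta_{k,t}(x)\,h_{k,t}(x),
$$

where terms of weight zero are omitted.

The algorithm draws $L(n+q-1)$ examples, which gives the stated bound. The examples, flags and seeds are stored, so $h$ is a fixed function. Evaluating $h$ or any $w_k$ takes at most $Lq$ runs of the procedure of Section 3.2, and each run calls $A$ at most $4nLM_0$ times. This proves the claims about time.

Choose $f\in\mathcal N_K^{\mathcal G}$ with $\mathbf E[Q_f]\le opt+\epsilon/4$. With expectations over a new example, put

$$
\mu_k=\mathbf E[w_k(x)],\qquad H_k=\sum_t\mathbf E\big[\beta_{k,t}(x)(h_{k,t}(x)-y)^2\big],\qquad F_k=\sum_t\mathbf E\big[\beta_{k,t}(x)(f(x)-y)^2\big].
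$$

Then $\sum_kF_k=\mathbf E[Q_f]$, and $\sum_kH_k\ge\mathbf E[Q_h]$ by convexity.

Apply Lemma 7 to each stage, conditionally on the earlier stages. With probability at least $1-\delta$, every $k$ satisfies

$$
(1-2\kappa)\big((1-24\kappa)H_k+\lambda_k\mu_{k+1}\big)\le(1+3\kappa)\Big(F_k+\frac{\lambda_k\mu_k}{16}+\frac{\lambda_0}L\Big)+\frac{\lambda_0}L .
$$

For $k\ge1$ we have $\lambda_k=4\lambda_{k-1}$, so $(1+3\kappa)\lambda_k/16\le(1-2\kappa)\lambda_{k-1}$. The term in $\mu_k$ on the right at stage $k$ is thus covered by the term in $\mu_k$ on the left at stage $k-1$. Summing over $k$ and using $\mu_0=1$ gives

$$
(1-26\kappa)\,\mathbf E[Q_h]\le(1+3\kappa)\,\mathbf E[Q_f]+3\lambda_0 .
$$

Since $26\kappa<1/2$ and $\lambda_0\le\kappa v=\epsilon/120$,

$$
\mathbf E[Q_h]\le(1+58\kappa)\Big(opt+\frac\epsilon4\Big)+\frac\epsilon{20}\le\Big(1+\frac\epsilon{2v}\Big)opt+\frac\epsilon2 .\qquad\square
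$$

Taking $v=1$ recovers the nontrivial direction of [14, Theorem 5], with overhead $O(K/\epsilon)$. Taking $v=\epsilon$ gives loss at most $\frac32opt+\frac\epsilon2$, with overhead $K/\sqrt\epsilon$ up to logarithms. The noise level need not be known in advance.

**Corollary 9** *Suppose $\mathcal G$ has base learners for all ranges, with $m(T)$ nondecreasing. There is an algorithm, given no bound on $opt$, for which the following holds with probability at least $1-\delta$. It achieves $\mathbf E[Q_h]\le opt+\epsilon$, and it obeys the sample bound of Theorem 8 for accuracy $\epsilon/2$ and some $v=O(opt+\epsilon)$.*

**Proof.** Allow failure probability $\delta/4$ in each of four steps. First apply Theorem 8 with accuracy and noise parameter both equal to $\epsilon/2$. This gives a hypothesis with loss $\ell_1\le\frac32opt+\epsilon$. Second, by the multiplicative Chernoff bound, $O(\epsilon^{-1}\ln(2/\delta))$ new examples yield $v\in[\epsilon,1]$ with $\min\{1,\ell_1\}\le v=O(\ell_1+\epsilon)$. Third, apply Theorem 8 with this $v$ and accuracy $\epsilon/2$, obtaining a hypothesis with loss $\ell_2$.

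If $opt\le v$, then $\ell_2\le opt+\epsilon/2$. Otherwise $v<1$, and so $\ell_1\le v<opt$. In either case $\min\{\ell_1,\ell_2\}\le\min\{opt+\epsilon/2,\,2v\}$.

Finally, by Bernstein's inequality, $O(v\epsilon^{-2}\ln(2/\delta))$ new examples estimate each $\ell_i$ to within $\frac{\epsilon}{100}(1+\ell_i/v)$. The hypothesis with the smaller estimate has loss at most $\min\{\ell_1,\ell_2\}+\epsilon/2$. □

## 4 Lower Bounds on Sample Complexity

Throughout this section, let $K\ge1$, $0<\epsilon\le10^{-5}$ and $\epsilon\le v\le1$. Let $X=\{1,\dots,N\}$ and $\theta=4\sqrt\epsilon/K$. The constructions use the fact that a learner can gain a small correlation by memorizing its sample. This is also the usual source of lower bounds for weak learning; see [3].

### 4.1 Hard Distributions and a Memorizing Learner

Let $\nu=\sqrt{\max\{v,16\epsilon\}}$. For $\xi\in\{-1,1\}^N$, let $D_\xi$ be the distribution with $x$ uniform on $X$, $y\in\{-\nu,\nu\}$ and $\mathbf E[y\mid x=i]=K\theta\xi_i$. Write $\|\cdot\|$ for the $L_2$ norm under the uniform distribution. Under $D_\xi$,

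$$
\mathbf E[Q_h]=\nu^2-16\epsilon+\|h-K\theta\xi\|^2. \tag{7}
$$

The first lemma is an application of Assouad's method.

**Lemma 10** *Let $\xi$ be uniformly random. If an algorithm receives at most $Nv/(128\epsilon)$ examples from $D_\xi$, its output satisfies $\|h-K\theta\xi\|^2\le2\epsilon$ with probability less than $0.9$.*

**Proof.** If $\xi$ and $\xi'$ differ in one coordinate, the Hellinger affinity of $D_\xi$ and $D_{\xi'}$ is

$$
1-\frac1N+\frac1N\sqrt{1-\frac{16\epsilon}{\nu^2}}\ \ge\ 1-\frac{16\epsilon}{Nv}.
$$

The affinity between the laws of the whole samples is thus at least $7/8$. Their total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$. So the sign of $h(i)$ differs from $\xi_i$ with probability at least $1/4$.

Each wrong sign adds at least $16\epsilon/N$ to $\|h-K\theta\xi\|^2$. Success with probability $0.9$ would make the expected fraction of wrong signs at most $1/8+1/10<1/4$, a contradiction. □

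For a distribution of $(x,\sigma)$ on $X\times\{-1,1\}$, write $\operatorname{cor}(h)=\mathbf E[\sigma h(x)]$. The *vote with parameter $M$* draws a Poisson number of examples with mean $M$. At each point it outputs the sign of the sum of the labels seen there, and zero if that sum is zero. Let $V(\alpha,r)$ be the set of $g:X\to[-1,1]$ such that $|g(i)|>\alpha$ for at most $r$ points $i$.

**Lemma 11** *For $0<\alpha\le1/24$ and every distribution, the vote $h$ satisfies $\operatorname{Var}[\operatorname{cor}(h)]\le4/M$ and*

$$
\sup_{g\in V(\alpha,r)}\operatorname{cor}(g)-\mathbf E[\operatorname{cor}(h)]\le\min\left\{\alpha,\ 6\alpha^2\Big(\frac NM+\sqrt{\frac NM}\Big)\right\}+2\sqrt{\frac rM}.
$$

**Proof.** Consider a point with mass $p$ and mean label $\mu$. Points with $p\mu=0$ contribute nothing, and by symmetry we may take $\mu>0$. Let $\Lambda=Mp$, let $S$ be the sum of the labels seen at the point, and let $\tau=\mathbf E[\operatorname{sign}S]$. The variable $S$ is a difference of independent Poisson variables, with mean $\Lambda\mu$ and variance $\Lambda$. For $j\ge1$ we have $\Pr(S=j)\ge e^{2\mu j}\Pr(S=-j)$. Therefore

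$$
\tau\ge\mathbf E\tanh(\mu|S|)\ge\tfrac34\,\mathbf E\min\{1,\mu|S|\}.
$$

If $\Lambda\le1$, then $\Pr(|S|=1)\ge\Lambda/3$. If $\Lambda\ge1$, then with $c=\Lambda\mu$,

$$
\mathbf E[S^4]=\Lambda+4c^2+3\Lambda^2+6\Lambda c^2+c^4\le5(\Lambda+c^2)^2=5(\mathbf E[S^2])^2,
$$

and the Paley–Zygmund inequality gives $\Pr(|S|\ge\sqrt\Lambda/2)\ge1/9$. In both cases,

$$
\tau\ge\tfrac1{24}\min\{1,\ \mu\Lambda,\ \mu\sqrt\Lambda\}.
$$

At a point where $|g|\le\alpha$, the expected shortfall of the vote is at most $p\mu(\alpha-\tau)$. This is at most $p\alpha$. Maximizing over $\mu$ shows that it is also at most

$$
\frac{6\alpha^2p}{\min\{\Lambda,\sqrt\Lambda\}}\le6\alpha^2\Big(\frac1M+\sqrt{\frac pM}\Big).
$$

At every point, Chebyshev's inequality gives $\Pr(S\le0)\le\min\{1,1/(\Lambda\mu^2)\}$. So the shortfall at an exceptional point is at most $p\mu(1-\tau)\le2\sqrt{p/M}$. Summing over the points and applying the Cauchy–Schwarz inequality bounds the expectation.

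The votes at different points are independent. Each contributes at most $4p^2\mu^2\Pr(S\le0)\le4p/M$ to the variance. □

### 4.2 Optimality of the Overhead

**Theorem 12** *Let $\mathcal G=[-\theta,\theta]^X$. For every $T\ge1$, this class has an efficient base learner with range $T$ and sample size*

$$
m(T)=O(N\theta^2T+N\theta^4T^2+T^2).
$$

*Any algorithm that achieves $\mathbf E[Q_h]\le opt+\epsilon$ with probability $0.9$ on all distributions with $opt\le v$ needs more than $Nv/(128\epsilon)$ examples. For $L$ and $T$ as in (1) and all sufficiently large $N$, this number is*

$$
\Omega\!\left(\frac{K\sqrt v}{L^2\epsilon}\,m(T)\right).
$$

**Proof.** Replace each label $y\in[-T,T]$ by a random sign with mean $y/T$. Compute the vote $h$ and return $h/2$. For $g\in\mathcal G$,

$$
\mathbf E[Q_{h/2}]-\mathbf E[Q_g]\le\tfrac14+T\big(\operatorname{cor}(2g)-\operatorname{cor}(h)\big).
$$

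Take $M=\lceil C(N\theta^2T+N\theta^4T^2+T^2)\rceil$ for a large absolute constant $C$. Apply Lemma 11 with $\alpha=2\theta$ and $r=0$, together with Chebyshev's inequality. With probability at least $3/4$, the right side is at most $1/2$ for all $g$. The vote uses at most $4M$ examples with probability at least $3/4$. Hence $m(T)=4M$ suffices.

Since $K\theta\xi\in\mathcal N_K^{\mathcal G}$, equation (7) gives $opt=\nu^2-16\epsilon\le v$ under $D_\xi$. Lemma 10 now gives the lower bound. For the $T$ in (1) we have $\theta^2T=O(L\sqrt v/K)$, so $m(T)=O(NL^2\sqrt v/K)$ once $N$ is large. □

Thus the overhead in Theorem 8 is optimal within a factor $O(L^4)$, and within a constant factor when $v=1$.

### 4.3 Reductions That Use Every Accuracy

A reduction might try to avoid Theorem 12 by calling the learner at finer accuracies, or by assuming binary basis functions. A *black-box reduction with $\Gamma$ calls* receives examples and may call a learner for $\mathcal G$ at most $\Gamma$ times, with any inputs and parameters. It has no other access to $\mathcal G$, and its computation is otherwise unlimited. Calls needed to evaluate its output on all of $X$ count towards $\Gamma$.

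The next construction hides a vector behind biased random copies of it. A similar device is used in lower bounds for parallel boosting [16].

**Theorem 13** *Let $J=\lceil100K^2/\epsilon\rceil$, $D=N\theta^3$ and $\Gamma\ge1$. There is a family of pairs $(\mathcal G,A)$ with the following properties. Each $\mathcal G$ has at most $J$ functions, all with values in $\{-1,1\}$. For every label range $T\ge1$, accuracy $\epsilon'\le1$ and failure probability $\delta'$, the algorithm $A$ agnostically learns $\mathcal G$ from*

$$
O\!\left(D\,(T/\epsilon')^2+(T/\epsilon')^4\ln(J\Gamma)/\delta'\right)
$$

*examples. Suppose a black-box reduction with $\Gamma$ calls achieves $\mathbf E[Q_h]\le opt+\epsilon$ with probability $0.95$, for every pair in the family and every distribution with $opt\le v$. Then it needs $\Omega(DK^3v/\epsilon^{5/2})$ examples.*

**Proof.** Draw $\xi$ uniformly. Let $\mathcal G=\{g_1,\dots,g_J\}$, where the values $g_j(i)$ are independent signs with means $\theta\xi_i$. Given the parameters of a call, put

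$$
\gamma=\frac{\epsilon'}{14T},\qquad r=\left\lceil\frac{2\ln(100J\Gamma)}{\gamma^2}\right\rceil,\qquad M=\left\lceil\frac{C(D+r/\delta')}{\gamma^2}\right\rceil,
$$

where $C$ is a large absolute constant.

The learner takes $2M$ examples and rounds their labels to signs as in Theorem 12. Write $\widehat{\operatorname{cor}}$ for empirical correlation. Let $H$ be the set of points with empirical frequency greater than $1/r$. Let $\tilde g_j$ equal $g_j$ on $H$ and $\theta\xi$ elsewhere, so that $\tilde g_j\in V(\theta,r)$. The learner raises an *alarm* if

$$
\widehat{\operatorname{cor}}(g_j)>\widehat{\operatorname{cor}}(\tilde g_j)+\gamma\quad\text{for some }j.
$$

After an alarm it returns the $g_j$ with the largest empirical correlation. Otherwise it returns the vote with parameter $M$, or zero if the vote needs more than $2M$ examples.

We first check that this is an agnostic learner. Let $c_i=\mathbf E[\sigma\mathbf 1[x=i]]$, and let $\hat c_i$ be its empirical value. With probability at least $1-\delta'$, all of the following hold.

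- The empirical correlations of $g_1,\dots,g_J$ and $\theta\xi$ are within $\gamma$ of their true values, by Hoeffding's inequality.
- We have $\|\hat c-c\|_2\le\gamma/(2\sqrt r)$, because $\mathbf E\|\hat c-c\|_2^2\le1/(2M)$.
- The vote needs at most $2M$ examples, and its correlation is at least $\sup_{V(\theta,r)}\operatorname{cor}-3\gamma$. This follows from Chebyshev's inequality and Lemma 11, using the first term of the minimum when $\gamma\ge\theta$ and the second when $\gamma<\theta$.

Since $\|\tilde g_j-\theta\xi\|_2\le2\sqrt r$, the empirical correlation of $\tilde g_j$ is within $2\gamma$ of its true value. So if there is no alarm, the output $h$ satisfies

$$
\operatorname{cor}(g_j)\le\operatorname{cor}(\tilde g_j)+4\gamma\le\operatorname{cor}(h)+7\gamma\quad\text{for all }j.
$$

After an alarm, the shortfall in correlation is at most $2\gamma$. Because $h^2\le1=g_j^2$, the excess quadratic loss is at most $14T\gamma=\epsilon'$ in both cases.

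Now run the reduction on $D_\xi$ with alarms disabled. This run depends on $\xi$ only through its examples, and given $\xi$ it is independent of the $g_j$. In each call,

$$
\widehat{\operatorname{cor}}(g_j)-\widehat{\operatorname{cor}}(\tilde g_j)=\sum_{i\notin H}\hat c_i\,(g_j(i)-\theta\xi_i),\qquad\sum_{i\notin H}\hat c_i^2\le\frac1r.
$$

By Hoeffding's inequality, the probability that some call meets the alarm condition is at most $J\Gamma\exp(-r\gamma^2/2)\le0.01$. Outside this event, the modified run agrees with the true run.

The function $f=(K/J)\sum_jg_j$ satisfies $\mathbf E\|f-K\theta\xi\|^2\le\epsilon/100$. With probability at least $0.99$, therefore, $\|f-K\theta\xi\|^2\le\epsilon$. In that case (7) gives $opt\le\nu^2-15\epsilon\le v$, and a successful output satisfies $\|h-K\theta\xi\|^2\le2\epsilon$. The modified run thus achieves this inequality with probability at least $0.93$. By Lemma 10 it uses more than $Nv/(128\epsilon)$ examples. Substituting $N=D/\theta^3$ completes the proof. □

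For $v=\epsilon$ and large $D$, Theorems 8 and 13 together determine the sample complexity of these reductions. It is $DK^3/\epsilon^{3/2}$, up to logarithmic factors.

## 5 Relationship with Agnostic PAC Learning

Section 6 of [14] starts from a proper learner for the discrete loss. Our reduction can also start from a learner for that loss, and the learner may be improper.

**Corollary 14** *Let $\mathcal G$ be $\{-1,1\}$-valued. Suppose that for every distribution on $X\times\{-1,1\}$, some algorithm given $m$ examples returns, with probability at least $1/2$, a classifier whose error exceeds the least error in $\mathcal G$ by at most $1/(2T)$. Then Theorem 8 holds with this algorithm in place of the base learner.*

**Proof.** In $P_s$, replace the labels $\pm T$ by $\pm1$, and replace the label $0$ by an independent uniform sign. A classifier $h$ then has error $\frac12(1-\langle h,s\rangle/Z(s))$, so (3) holds whenever the algorithm succeeds. The rest of the proof is unchanged. □

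A classification learner that needs $O(D/\epsilon'^2)$ examples for excess error $\epsilon'$ has $m=O(DT^2)$. This is the case tabulated in Section 1.

## 6 Discussion and Open Problems

The saving in examples has costs. Our reduction calls the base learner many more times than the greedy method does, although still polynomially often. Its hypothesis runs the base learner when it is evaluated, and is not a linear combination of base hypotheses. We do not know whether the same sample size can be reached with about $K^2/\epsilon$ calls, or with an output of that simpler form.

The base learner must also work for all distributions, as in the model of [14], because we run it on distributions of finite support. The greedy method leaves the distribution of $x$ unchanged. The lower bound of [3] for smooth boosting suggests that this difference matters.

Finally, Theorem 12 settles the overhead relative to a base learner at every noise level. For reductions that may use a learner of sample size $D(T/\epsilon')^2$ at every accuracy, Theorems 8 and 13 agree in their dependence on $D$ and $K$. They also agree in $\epsilon$ when $v=O(\epsilon)$. For larger $v$ they differ by a factor $\sqrt{v/\epsilon}$, apart from logarithms, and closing that gap is open.
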